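# TWENTY QUESTIONS WITH NOISE: THE DISTRIBUTION OF THE ENTROPY LOSS UNDER BAYES OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the game of twenty questions with noisy answers, many policies minimize the expected entropy of the posterior. We ask which distributions this entropy can have under such a policy. After $N$ questions its variance lies between $Nv$ and $NV+O(1)$, where $V$ is the channel dispersion and $v$ is an explicit residual variance. Up to additive constants, probabilistic bisection attains the upper bound and a new policy attains the lower bound. When the answers are binary, the new policy lowers the entropy by exactly the channel capacity at all but finitely many steps, however asymmetric the noise. We then determine all limit laws of the normalized loss. For binary answers they are exactly the laws below $\mathcal N(0,V)$ in the convex order. As an application, we find the optimal expected maximum of two marginal entropies up to $O(1)$, and up to $o(1)$ for noisy binary answers.

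*Keywords:* twenty questions; entropy loss; bisection; channel dispersion; hedging; convex order

*2020 Mathematics Subject Classification:* Primary 60F05; Secondary 62C10; 90B40; 94A17

## 1. Introduction

A target $X^*$ is drawn from a known density. We try to locate it by asking $N$ times whether it belongs to a set of our choice, and each answer passes through a memoryless channel. The loss is the entropy $H(p_N)$ of the final posterior. Jedynak, Frazier and Sznitman [7] showed that the least expected loss is $H(p_0)-NC$, where $C$ is the channel capacity. It is attained by every policy whose questions have the right posterior probability.

Optimal policies nevertheless behave very differently. For the dyadic policy, [7] proves a central limit theorem, and on the binary symmetric channel its loss is not random at all. For the probabilistic bisection policy of Horstein [6], it reports a rapidly growing variance in simulations and leaves the process unanalyzed. This suggests a question about the whole class: *once the mean of the loss is optimal, what can its distribution be?*

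We answer this question at the scale $\sqrt N$, for every channel and every piecewise constant prior. Bisection is the most variable optimal policy, up to a bounded term. The dyadic policy is the least variable on symmetric channels, but not in general. Correlating a question with the height of the posterior density adds a fair bet on the answer to the loss, at no cost in mean. We use these bets to construct a *hedged policy* of minimal variance, up to a bounded term. We then characterize all limit laws, which need not be normal. The same bets apply to the two-dimensional problem of minimizing the expected larger marginal entropy, for which [7] obtains the term of order $N$.

Extensions of [7] to several oracles [13] and to preference learning [8] concern the mean entropy. A central limit theorem for a dyadic policy with several targets and noiseless answers appears in [5]. Entropy-optimal policies are compared by squared error in [1]. Bisection is known to achieve capacity [10] and, on the binary symmetric channel, to converge geometrically [14]. Our Lemma 3 is a variant of the contraction arguments in those two papers. The dispersion governs second-order limits in coding [9] and in the resolution of noisy search [16]. The martingale property of the information density that we use is standard in feedback coding; see [15]. These results on coding and estimation do not determine the law of $H(p_N)$, which turns out to depend strongly on the optimal policy chosen.

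Two further ideas are borrowed. Reducing variance by regression on an available fair bet is quadratic hedging [2]. Describing attainable posterior means by the convex order is familiar from Bayesian persuasion [3]. The work here lies in showing that the required bets and signals can be realized by optimal questions.

Sec. 2 formulates the problem, and Sec. 3 gives results valid for all optimal policies. Sec. 4 treats the two extremal policies, and Sec. 5 characterizes the limit laws. Sec. 6 treats two dimensions, and Sec. 7 concludes.

## 2. Formulation of the problem

The prior density $p_0$ is a positive constant on each of $m$ disjoint bounded half-open intervals and is zero elsewhere. The question $A_n$ is a finite union of half-open intervals, chosen measurably from the answers $Y_1,\dots,Y_n$. These answers generate the $\sigma$-field $\mathcal F_n$. Put $Z_n=1\{X^*\in A_n\}$. Given $\mathcal G_n=\sigma(X^*,\mathcal F_n)$, the answer $Y_{n+1}$ has density or mass function $f_{Z_n}$, where $f_0$ and $f_1$ define different distributions.

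We write $p_n$ for the posterior density and $H_n=H(p_n)=-\int p_n\log p_n$, with logarithms in base 2. The letter $c$ denotes positive constants that depend only on the channel.

Let $\varphi(a)$ be the mutual information of the channel with a Bernoulli$(a)$ input. The proof of [7, Theorem 1] shows that
$$E[H_{n+1}\mid\mathcal F_n]=H_n-\varphi(p_n(A_n)).\tag{1}$$
The function $\varphi$ is strictly concave, so its maximum $C$ is attained at a single point $u\in(0,1)$. Hence a policy minimizes $EH_N$ if and only if $p_n(A_n)=u$ a.s. for all $n<N$. We call such policies *optimal*. Under them the answers are i.i.d. with density $f=uf_1+(1-u)f_0$.

Let $i(z,y)=\log(f_z(y)/f(y))$ and $L_n=\log p_n(X^*)$. Under an optimal policy, Bayes' formula gives
$$L_n=L_0+\sum_{k<n}i(Z_k,Y_{k+1}),\qquad H_n=-E[L_n\mid\mathcal F_n].\tag{2}$$
Here $L_0$ is a function of the index $J$ of the prior interval containing $X^*$. The next lemma lets us specify a policy without describing its sets.

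**Lemma 1.** *Let $J,Z_0,Y_1,Z_1,Y_2,\dots$ be random variables on any probability space, with $Z_n\in\{0,1\}$. Suppose that $J$ has its prior law, that $Y_{n+1}$ has density $f_{Z_n}$ given the variables preceding it, and that $P(Z_n=1\mid Y_1,\dots,Y_n)=u$. Then some optimal policy produces the same joint law, and its question $A_n$ consists of at most $m2^n$ intervals.*

*Proof.* Suppose inductively that, given the answers, each value of $(J,Z_0,\dots,Z_{n-1})$ corresponds to a possibly empty interval of target locations. By Bayes' formula, $p_n$ is constant on this interval. Put into $A_n$ its left part, of relative length $P(Z_n=1\mid J,Z_0,\dots,Z_{n-1},Y_1,\dots,Y_n)$. This gives $Z_n$ the required conditional law and splits each interval into two. ∎

We may therefore generate $Z_n$ with the help of unobserved auxiliary variables, and compute $H_n$ from (2). We call a question *dyadic* if $Z_n$ is Bernoulli$(u)$ and independent of everything generated earlier. Asking only dyadic questions gives the dyadic policy of [7].

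## 3. Entropy Loss and Channel Dispersion

We begin with some constants of the channel. Let $Z$ be Bernoulli$(u)$ and let $Y$ be its noisy answer. Define
$$q(y)=P(Z=1\mid Y=y),\qquad \xi=q-u,\qquad D=q\log\frac qu+(1-q)\log\frac{1-q}{1-u}.$$
Let $\lambda=\log\frac{q(1-u)}{(1-q)u}$ where $0<q<1$, and $\lambda=0$ elsewhere. Then a.s.
$$i(Z,Y)=D(Y)+\lambda(Y)(Z-q(Y)),\qquad E[i(Z,Y)\mid Z]=C.\tag{3}$$
The second identity is the condition $\varphi'(u)=0$. The function $D$ is nonnegative and bounded, and $q(1-q)(1+|\lambda|)^k$ is bounded for each $k$. In particular $i(Z,Y)$ has moments of all orders.

Put
$$V=\operatorname{Var}i(Z,Y),\qquad \sigma^2=\operatorname{Var}D(Y),\qquad s^2=E\xi(Y)^2>0.$$
The constant $V$ is the channel dispersion, and $\sigma^2$ is the variance in the central limit theorem of [7]. Regressing $D$ on $\xi$, define
$$t^*=-\frac{E[D(Y)\xi(Y)]}{s^2},\qquad \eta=D-C+t^*\xi,\qquad v=E\eta(Y)^2=\sigma^2-(st^*)^2.$$
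Thus $\eta(Y)$ is orthogonal to $1$ and to $\xi(Y)$, and $v\le\sigma^2\le V$.

We call the channel *binary* if $q(Y)$ takes only two values. This includes every channel with two possible answers. Since $D$ is a strictly convex function of $q$, we have $v=0$ if and only if the channel is binary. Also, $V-\sigma^2=E[q(1-q)\lambda^2]$ vanishes only when $q(Y)\in\{0,u,1\}$ a.s. This describes the noiseless and erasure channels, for which $t^*=0$ by symmetry. Table 1 gives examples.

| Channel | $t^*$ | $v$ (hedged) | $\sigma^2$ (dyadic) | $V$ (bisection) |
|---|---|---|---|---|
| Binary symmetric, error $\epsilon$ | $0$ | $0$ | $0$ | $\epsilon(1-\epsilon)\log^2\frac{1-\epsilon}{\epsilon}$ |
| Erasure, probability $\epsilon$ | $0$ | $\epsilon(1-\epsilon)$ | $\epsilon(1-\epsilon)$ | $\epsilon(1-\epsilon)$ |
| Z, $f_0=(1,0)$, $f_1=(\frac12,\frac12)$ | $-5/3$ | $0$ | $1/4$ | $2/5$ |

Table 1: Asymptotic variance of the loss per question under three optimal policies.

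An optimal question affects the next entropy through a single number, which we call its *tilt*:
$$\Delta_n=E[L_n\mid\mathcal F_n,Z_n=1]-E[L_n\mid\mathcal F_n,Z_n=0].$$
Dyadic questions have tilt $0$. Formula (4) below is a rewriting of [7, equation (12)].

**Theorem 1.** *Under any optimal policy,*
$$H_{n+1}-H_n=-D(Y_{n+1})-\Delta_n\xi(Y_{n+1})=-C-\eta(Y_{n+1})-(\Delta_n-t^*)\xi(Y_{n+1}).\tag{4}$$
*Moreover,*
$$\operatorname{Var}H_N=Nv+s^2\sum_{n<N}E(\Delta_n-t^*)^2=NV+\operatorname{Var}L_0-E\operatorname{Var}(L_N\mid\mathcal F_N).\tag{5}$$
*In particular, $Nv\le\operatorname{Var}H_N\le NV+\operatorname{Var}L_0$.*

*Proof.* Let $\ell_z=E[L_n\mid\mathcal F_n,Z_n=z]$, so that $-H_n=u\ell_1+(1-u)\ell_0$. Given $(\mathcal F_n,Z_n)$, the answer $Y_{n+1}$ is independent of $L_n$. Hence $-H_{n+1}=q\ell_1+(1-q)\ell_0+D$, with $q$ and $D$ evaluated at $Y_{n+1}$. Subtraction gives (4).

Since $Y_{n+1}$ is independent of $\mathcal F_n$, the process $H_n+nC$ is a martingale. The orthogonality of $\eta$ and $\xi$ then gives the first equality in (5). By (3), $L_n-nC$ is a $(\mathcal G_n)$-martingale whose increments have variance $V$. So $\operatorname{Var}L_N=\operatorname{Var}L_0+NV$, and conditioning on $\mathcal F_N$ gives the second equality. ∎

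When $t^*=0$, the dyadic policy therefore has minimal variance at every horizon. This is the case if $u=\frac12$ and $\xi(Y)$ has a symmetric law.

Unlike $H_N$, the variable $L_N$ has the same limit under all optimal policies. Put $S_N=\sum_{n=1}^N\eta(Y_n)$ and $S_N'=L_N-NC-S_N$. From now on, $G\sim\mathcal N(0,v)$ and $G'\sim\mathcal N(0,V-v)$ are independent.

**Lemma 2.** *Under any sequence of optimal policies, one for each $N$, we have $(S_N,S_N')/\sqrt N\Rightarrow(G,G')$.*

*Proof.* Since $E[\eta(Y)Z]=E[\eta(Y)q(Y)]=0$, we have $E[\eta(Y)\mid Z]=0$. Together with (3), this shows that $(S_n,S_n')$ is a $(\mathcal G_n)$-martingale. The conditional law of its increment is one of two fixed square-integrable laws, according to the value of $Z_n$, so the Lindeberg condition holds. Because $E[\eta(Y)i(Z,Y)]=E[\eta(Y)D(Y)]=v$, the two covariance matrices average to $\operatorname{diag}(v,V-v)$ under the weights $u$ and $1-u$.

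By the martingale central limit theorem [4, Chapter 3], it remains to show that $N^{-1}\sum_{n<N}Z_n\to u$ in probability. We have
$$E[\xi(Y_{n+1})\mid\mathcal G_n]=\frac{s^2}{u(1-u)}(Z_n-u).$$
The sum $\sum_{n<N}\xi(Y_{n+1})$ has centered i.i.d. terms, and $\sum_{n<N}(\xi(Y_{n+1})-E[\xi(Y_{n+1})\mid\mathcal G_n])$ is a martingale. Both have $L^2$ norm at most $\sqrt N$. Subtracting them gives $\|\sum_{n<N}(Z_n-u)\|_2\le c\sqrt N$. ∎

## 4. The Most and Least Variable Optimal Policies

In this section we show that both bounds of Theorem 1 are attained up to additive constants.

### 4.1. Probabilistic Bisection Policy

This policy asks about the half-line $A_n=(-\infty,a_n)$ with $p_n(A_n)=u$. We first show that it quickly settles the true answer to each past question.

**Lemma 3.** *There is $\rho<1$, depending only on the channel, with the following property under bisection. Let $X'$ be a conditionally independent copy of $X^*$ given $\mathcal F_N$, and let $x$ be $\mathcal F_n$-measurable, where $n\le N$. Then*
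$$P(1\{X^*<x\}\ne1\{X'<x\})\le\rho^{N-n}.$$

*Proof.* For $k\ge n$, let $\beta_k=p_k((-\infty,x))$. If $\beta_k=\beta\le u$ and the next answer is $y$, then
$$\beta_{k+1}=\beta\frac{f_1(y)}{f(y)},\qquad 1-\beta_{k+1}=(1-\beta)\frac{g_\beta(y)}{f(y)},\qquad g_\beta=\frac{(u-\beta)f_1+(1-u)f_0}{1-\beta}.$$
Therefore
$$E\Big[\sqrt{\beta_{k+1}(1-\beta_{k+1})}\Bigm|\mathcal F_k\Big]=\sqrt{\beta(1-\beta)}\int\sqrt{f_1g_\beta}.$$
The integral is less than $1$, because $g_\beta$ is a density different from $f_1$. It is continuous in $\beta\in[0,u]$, so its maximum is less than $1$. The case $\beta\ge u$ is the same with $f_0$ and $f_1$ exchanged. Let $\rho$ be the larger of the two maxima. The probability in question is
$$2E[\beta_N(1-\beta_N)]\le E\sqrt{\beta_N(1-\beta_N)}\le\rho^{N-n}.\qquad∎$$

**Theorem 2.** *Under bisection, $\sup_NE(L_N+H_N)^2<\infty$. Consequently*
$$\operatorname{Var}H_N=NV+O(1),\qquad \frac{H_N+NC}{\sqrt N}\Rightarrow\mathcal N(0,V).$$

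*Proof.* Define $Z_n'$ and $L_N'$ using $X'$ in place of $X^*$. The two targets have the same joint law with the answers, and $P(Z_n\ne Z_n')\le\rho^{N-n}$ by Lemma 3. The $n$th terms of (2) for the two targets agree unless $Z_n\ne Z_n'$. Minkowski's and Hölder's inequalities give
$$\|L_N-L_N'\|_2\le2\|L_0\|_2+2\|i(Z,Y)\|_4\sum_{n<N}\rho^{(N-n)/4},$$
which is bounded in $N$. Now
$$E(L_N+H_N)^2=E\operatorname{Var}(L_N\mid\mathcal F_N)=\tfrac12\|L_N-L_N'\|_2^2.$$
The remaining claims follow from (5) and Lemma 2. ∎

For the binary symmetric channel with $\epsilon=0.2$, simulated in [7, Figure 1], the variance is thus $0.64N+O(1)$.

### 4.2. Hedged Policy

By (5), we would like every question to have tilt $t^*$. Such a question exists only if $L_n$ is sufficiently spread out under the posterior. For example, a uniform posterior admits only the tilt $0$. Tilted questions can also reduce this spread. We will sustain it by keeping the posterior law of $L_n$ close to a normal law of growing variance.

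For a centered variable $K$ and $w\ge0$, let $d(K,w)$ be the quadratic Wasserstein distance between the law of $K$ and $\mathcal N(0,w)$. We use Talagrand's inequality [12]: if a law has density $g$ with respect to $\mathcal N(0,1)$, its squared distance from $\mathcal N(0,1)$ is at most $2\int g\ln g\,d\mathcal N(0,1)$. This in turn is at most $2\int(g-1)^2\,d\mathcal N(0,1)$.

**Lemma 4.** *Let $\Gamma\sim\mathcal N(0,a)$, let $B$ be centered, bounded and independent of $\Gamma$, and let $w=a+EB^2>0$. Then*
$$d(\Gamma+B,w)\le\min\big(2\|B\|_2,\ c\|B\|_\infty^3/w\big).$$

*Proof.* For the first bound, replace $B$ by an independent normal variable of the same variance. For the second, scale so that $w=1$ and put $\zeta=\|B\|_\infty$. If $\zeta>1/5$, the first bound suffices. Otherwise $\Gamma+B$ has a square-integrable density $g$ with respect to $\mathcal N(0,1)$.

Let $h_k$ be the monic Hermite polynomials and let $W$ be an independent standard normal variable. Their generating function $e^{\theta x-\theta^2/2}$ gives
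$$Eh_k(\Gamma+B)=E\big(B+\sqrt{-1}\,\|B\|_2W\big)^k.$$
This vanishes for $k=1,2$. Its modulus is at most $(2\zeta\sqrt k)^k$, since $\|W\|_k\le\sqrt k$. By Parseval's identity and $k^k\le e^kk!$,
$$\int(g-1)^2\,d\mathcal N(0,1)=\sum_{k\ge3}\frac{(Eh_k(\Gamma+B))^2}{k!}\le\sum_{k\ge3}(4e\zeta^2)^k\le c\zeta^6.$$
Talagrand's inequality completes the proof. ∎

Let $|t|\le|t^*|+1$. We apply the lemma to $B=t(Z-u)$, and to $B=(t+\lambda(y))(Z-q(y))$ conditionally on $Y=y$. In both cases $\|B\|_2$ and $\|B\|_2\|B\|_\infty^9$ are bounded uniformly in $t$ and $y$. Since $\min(x,x')\le x^{1/4}x'^{3/4}$, we obtain
$$d(\Gamma+B,\,a+EB^2)\le c(1+a)^{-3/4}.\tag{6}$$

The difference between the variances of these two choices of $B$ is
$$\gamma(t,y)=q(y)(1-q(y))(t+\lambda(y))^2-u(1-u)t^2.$$
For $|t|\le|t^*|+1$ it is bounded and Lipschitz in $t$, uniformly in $y$. By (3), the variance of $i(Z,Y)+tZ$ is $V+u(1-u)t^2$. Decomposing this variance given $Y$ yields $E\gamma(t,Y)=V-\operatorname{Var}(D(Y)+t\xi(Y))$. In particular,
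$$E\gamma(0,Y)=V-\sigma^2,\qquad E\gamma(t^*,Y)=V-v.\tag{7}$$

The next lemma constructs a single question. Given a coupling of $K$ with $Z$, let $K^y$ have the conditional law of $K+i(Z,y)$ given the answer $Y=y$, shifted to have mean zero.

**Lemma 5.** *There is a constant $c_0$ with the following property. Let $K$ be centered and take finitely many values, and suppose that $\delta=c_0(1+d(K,w))/\sqrt w\le1$. Then there are a number $t$ with $|t-t^*|\le\delta$ and a coupling of $K$ with $Z$ such that*
$$E[K\mid Z=1]-E[K\mid Z=0]=t^*$$
*and*
$$E\,d\big(K^Y,w+\gamma(t,Y)\big)\le d(K,w)+c(1+w)^{-3/4}.\tag{8}$$
*If instead $Z$ is independent of $K$ and $t=0$, then (8) holds for every $w\ge0$.*

*Proof.* Take $c_0\ge|t^*|+1$. For $|t|\le|t^*|+1$ we then have $a=w-u(1-u)t^2\ge3w/4$. Let $T=\Gamma+t(Z-u)$, where $\Gamma\sim\mathcal N(0,a)$ is independent of $Z$. Realize $K$ as the nondecreasing function of $T$ that has the prescribed law. This coupling is optimal for the Wasserstein distance, so (6) gives
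$$\|K-T\|_2\le d(K,w)+c(1+w)^{-3/4}.\tag{9}$$

Let $\tau(t)=E[K\mid Z=1]-E[K\mid Z=0]$. Since $K-T$ is a function of $T$,
$$\tau(t)-t=\frac{\operatorname{Cov}(K-T,\,E[Z\mid T])}{u(1-u)}.$$
The natural log odds of $Z$ given $T$ are affine in $T$ with slope $t/a$. Thus $E[Z\mid T]$ is a Lipschitz function of $T$ with constant $|t|/(4a)$, and its standard deviation is at most $c/\sqrt w$. By (9), $|\tau(t)-t|\le\delta$ if $c_0$ is large enough.

The function $\tau$ is continuous, because $K$ jumps at finitely many quantiles of $T$ and these move continuously with $t$. So $\tau(t)=t^*$ has a solution in $[t^*-\delta,t^*+\delta]$. We take the smallest one.

Given $Y=y$, the variable $\Gamma$ keeps its law and remains independent of $Z$. By (3),
$$K^y=\Gamma+(t+\lambda(y))(Z-q(y))+\big(K-T-E[K-T\mid Y=y]\big).$$
The first two terms have total variance $w+\gamma(t,y)$. Hence (6) gives
$$d(K^y,w+\gamma(t,y))\le c(1+w)^{-3/4}+E[(K-T)^2\mid Y=y]^{1/2}.$$
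Averaging over $y$ and using Jensen's inequality and (9) proves (8). For the last assertion, couple $T=\Gamma$ optimally with $K$, take $Z$ independent of both, and repeat this final step. ∎

We can now construct the policy. Let $\nu_n$ be the posterior law of $(L_n+H_n)/\sqrt n$.

**Theorem 3.** *There is an optimal policy, not depending on the horizon, under which every tilt is $0$ or $t^*$ and the number of $n$ with $\Delta_n\ne t^*$ has finite mean. Under this hedged policy,*
$$\operatorname{Var}H_N=Nv+O(1),\qquad\frac{H_N+NC}{\sqrt N}\Rightarrow\mathcal N(0,v),$$
*and $\nu_n\to\mathcal N(0,V-v)$ a.s. in the quadratic Wasserstein distance. If the channel is binary, then a.s. $H_{n+1}=H_n-C$ for all but finitely many $n$.*

*Proof.* If $V=\sigma^2$, then $t^*=0$ and we use the dyadic policy, under which $L_n+H_n=L_0+H_0$. Assume now that $\kappa=(V-\sigma^2)/3>0$. The policy consists of successive *attempts*, which depend on a large integer $r$. The constants below do not depend on $r$.

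*One attempt.* Count time from the start of the attempt. Let $K_n$ be the sum of the terms $i(Z_k,Y_{k+1})$ over its first $n$ questions, minus the posterior mean of that sum. Put
$$w_0=0,\qquad w_{n+1}=w_n+\gamma(t_n,Y_{n+1}),\qquad\varepsilon_n=d(K_n,w_n),$$
where $d$ is computed from the posterior law.

For $n<r$, ask a dyadic question and set $t_n=0$. The attempt *fails* at the first $n\ge r$ for which $w_n<\kappa n$ or $\varepsilon_n>n^{1/3}$. At times $n\ge r$ before failure, Lemma 5 applies to $(K_n,w_n)$ with $\delta\le cn^{-1/6}\le1$, provided $r$ is large. Take $t_n$ from that lemma, and draw $Z_n$ from its conditional law given $K_n$, using fresh randomness.

*The probability of failure.* Define $\tilde w_n$ like $w_n$, but with $t^*$ in place of $t_k$ for $k\ge r$. It is a sum of independent bounded terms, whose means are at least $3\kappa$ by (7). Hoeffding's inequality gives
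$$P(\tilde w_n<2\kappa n)\le e^{-n/c}.\tag{10}$$
For $n\ge r$, up to and including the time of failure, we have $|w_n-\tilde w_n|\le cn^{5/6}\le\kappa n$ if $r$ is large. So failure through $w_n<\kappa n$ has probability at most $\sum_{n\ge r}e^{-n/c}$.

For $n\le r$ we have $w_n=\tilde w_n$, so (8) and (10) give
$$E\varepsilon_r\le c\sum_{n<r}E(1+w_n)^{-3/4}\le cr^{1/4}.\tag{11}$$
For $n\ge r$ before failure, (8) gives $E[\varepsilon_{n+1}\mid\mathcal F_n]\le\varepsilon_n+c_1n^{-3/4}$ for some constant $c_1$. Hence
$$n^{-1/3}\varepsilon_n+c_1\sum_{k\ge n}k^{-13/12},\qquad n\ge r,$$
stopped at failure, is a nonnegative supermartingale. Its initial mean is at most $cr^{-1/12}$. By the maximal inequality, failure through $\varepsilon_n>n^{1/3}$ has probability at most $cr^{-1/12}$. Fix $r$ so large that an attempt fails with probability at most $1/2$.

*Restarting.* After a failure, start a new attempt, generated independently of all earlier variables. The part of $L_n$ accumulated before an attempt keeps its posterior law during that attempt and stays independent of the attempt's variables. It therefore contributes nothing to the tilt. So the first $r$ tilts of each attempt are $0$ and all later ones are $t^*$. The expected number of attempts is at most $2$, and the expected number of tilts different from $t^*$ is at most $2r$.

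The variance formula now follows from (5). By (4), $H_N+NC+S_N$ is a.s. eventually constant. This gives the central limit theorem, and also the claim for binary channels, where $\eta(Y)=0$. In the attempt that never fails, $\varepsilon_n=o(\sqrt n)$, and $w_n/n\to V-v$ by (7) and the strong law. The earlier part of $L_n$ has a fixed finite posterior variance, so $\nu_n$ converges as claimed. ∎

## 5. The Limit Laws of the Entropy Loss

We now describe everything that lies between the two extremal policies. Let $\mathcal M$ be the set of laws of
$$E[G+G'\mid\mathcal A],$$
where $(G,G')$ is defined on an arbitrary probability space and $\mathcal A$ is any $\sigma$-field with respect to which $G$ is measurable. The hedged policy corresponds to $\mathcal A=\sigma(G)$, and bisection to $\mathcal A=\sigma(G,G')$. The following is our main result.

**Theorem 4.** *A law $\mu$ is the limit in distribution of $(H_N+NC)/\sqrt N$ under some sequence of optimal policies, one for each horizon $N$, if and only if $\mu\in\mathcal M$. If the channel is binary, this holds if and only if*
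$$\int\psi\,d\mu\le\int\psi\,d\mathcal N(0,V)\quad\text{for every convex function }\psi.\tag{12}$$

*Proof.* The set $\mathcal M$ is invariant under reflection, so we may work with
$$-(H_N+NC)=S_N+E[S_N'\mid\mathcal F_N].$$

*Necessity.* Let $(G_N,G_N',R_N)=(S_N,S_N',E[S_N'\mid\mathcal F_N])/\sqrt N$. These vectors are bounded in $L^2$. By Lemma 2, a subsequence converges in law to some $(G,G',R)$. For bounded continuous $\psi$ we have $E[(G_N'-R_N)\psi(G_N,R_N)]=0$, and uniform integrability carries this identity to the limit. Hence $G+R=E[G+G'\mid G,R]$, whose law is in $\mathcal M$.

*Reduction of the converse.* The set of attainable limits is weakly closed, by a diagonal argument. Given $\mathcal A$, let $R=E[G'\mid\mathcal A]$. As $\Lambda$ runs through successively finer finite discretizations of $R$, martingale convergence gives $E[G'\mid G,\Lambda]\to E[G'\mid G,R]=R$. We may thus assume that $\mathcal A=\sigma(G,\Lambda)$ with $\Lambda\in\{1,\dots,l\}$.

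Let $\chi_j(g,x)=P(\Lambda=j\mid G=g,G'=x)$. For a law $\nu$ with finite variance, put
$$P_j(g,\nu)=\int\chi_j(g,x)\,\nu(dx),\qquad R_j(g,\nu)=\frac{\int x\chi_j(g,x)\,\nu(dx)}{P_j(g,\nu)},$$
with $R_j=0$ when $P_j=0$. Writing $\nu^*=\mathcal N(0,V-v)$, we have for bounded continuous $\psi$
$$\int\psi\,d\mu=E\sum_jP_j(G,\nu^*)\,\psi\big(G+R_j(G,\nu^*)\big).\tag{13}$$
By dominated convergence, (13) is continuous under a.s. convergence of the $\chi_j(G,G')$. So we may assume further that the $\chi_j$ are continuous and strictly positive. Then $P_j$ and $R_j$ are jointly continuous in $(g,\nu)$ for the quadratic Wasserstein distance.

*The policy.* Let $k=\lfloor\sqrt N\rfloor$ and $n=N-k$. Use the hedged policy for the first $n$ questions, and put
$$g_n=-\frac{H_n+nC}{\sqrt n},\qquad K=\frac{L_n+H_n}{\sqrt n}.$$
By Theorem 3, $(g_n,\nu_n)\Rightarrow(G,\nu^*)$.

Draw an unobserved label $\Lambda$, equal to $j$ with probability $\chi_j(g_n,K)$. Divide $[0,1)$ into consecutive intervals of lengths $P_j(g_n,\nu_n)$, and draw an unobserved point $U$ uniformly from the interval numbered $\Lambda$. Given $\mathcal F_n$, the point $U$ is uniform on $[0,1)$. Spend the last $k$ questions on bisection with target $U$. By Lemma 1, this defines an optimal policy for the original problem.

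Abbreviate $R_j(g_n,\nu_n)$ to $R_j$. Given $(\mathcal F_n,\Lambda)$, the last $k$ answers are independent of $K$, and $K$ has mean $R_\Lambda$. Therefore
$$-(H_N+NC)=\sqrt n\,\big(g_n+E[R_\Lambda\mid\mathcal F_N]\big)+E[L_N-L_n-kC\mid\mathcal F_N].$$
The last term has $L^2$ norm at most $\sqrt{kV}=o(\sqrt N)$.

By Lemma 3, applied to the division points, a conditionally independent copy of $\Lambda$ given $\mathcal F_N$ differs from $\Lambda$ with probability at most $l\rho^k$. Since $\max_j|R_j|$ is tight, it follows that $E[R_\Lambda\mid\mathcal F_N]-R_\Lambda\to0$ in probability. Finally,
$$E\psi(g_n+R_\Lambda)=E\sum_jP_j(g_n,\nu_n)\,\psi\big(g_n+R_j(g_n,\nu_n)\big),$$
which converges to (13). This proves the converse.

*Binary channels.* Here $G=0$ and $G'\sim\mathcal N(0,V)$. Strassen's theorem [11] states that (12) holds if and only if some $R$ with law $\mu$ can be coupled with $G'$ so that $E[G'\mid R]=R$. This is the condition $\mu\in\mathcal M$. ∎

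For example, take a binary channel and let $\mathcal A$ be generated by the sign of $G'$. We obtain Bayes optimal policies whose loss is $-NC\pm\sqrt{2VN/\pi}+o_P(\sqrt N)$, each sign having limiting probability $1/2$.

## 6. Optimal Policies in 2 Dimensions

We turn to the model of [7, Sec. 5]. The target has two independent coordinates, each with a prior as in Sec. 2. Every question concerns one coordinate $j\in\{1,2\}$ and is answered through channel $j$, whose constants carry the subscript $j$. The posterior remains a product [7, Lemma 2], with marginal entropies $H_n^{(1)}$ and $H_n^{(2)}$. Define $\mathcal E_N$ by
$$\inf_\pi E^\pi\max\big(H_N^{(1)},H_N^{(2)}\big)=\frac{C_2H_0^{(1)}+C_1H_0^{(2)}-NC_1C_2}{C_1+C_2}+\mathcal E_N,\tag{14}$$
where the infimum is over all policies. The results of [7, Sec. 5] give $\mathcal E_N=o(N)$.

**Theorem 5.** *Suppose that neither channel is noiseless. The sequence $\mathcal E_N$ is nonnegative and bounded. If at least one channel is binary, then $\mathcal E_N\to0$. Otherwise $\inf_{N\ge1}\mathcal E_N>0$.*

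*Proof.* Let $Q_n=H_n^{(1)}-H_n^{(2)}$, so that
$$(C_1+C_2)\max\big(H_N^{(1)},H_N^{(2)}\big)=C_2H_N^{(1)}+C_1H_N^{(2)}+C_1Q_N^++C_2Q_N^-.$$
Suppose question $n$ concerns coordinate $j_n$ and has posterior probability $a_n$. By (1), the expected loss of a policy exceeds the fraction in (14) by
$$\frac1{C_1+C_2}\,E\Big[C_1Q_N^++C_2Q_N^-+\sum_{n<N}C_{3-j_n}\big(C_{j_n}-\varphi_{j_n}(a_n)\big)\Big].\tag{15}$$
This is nonnegative. It is at most $E|Q_N|$ when $a_n=u_{j_n}$ for all $n$, as will hold for the policies constructed below.

*Boundedness.* Let $b$ be an upper bound for $D_1$ and $D_2$. To *steer toward* a level $z$, ask a dyadic question about coordinate 1 if $Q_n>z$, and about coordinate 2 otherwise. By (4), this lowers the chosen entropy by $D_j(Y_{n+1})\in[0,b]$, which has positive mean. So $(|Q_n-z|-b)^+$ is nonincreasing and a.s. reaches zero. Taking $z=0$ shows that $\mathcal E_N$ is bounded.

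*One binary channel.* Suppose channel 1 is binary. Let $-\xi_-$ be the negative value of $\xi_1(Y)$, and let $\alpha\in(0,1)$ be the probability of its positive value. Put $x_n=(N-n)C_1-Q_n$, so that $|x_N|=|Q_N|$. By (4), a question about coordinate 1 with tilt $t_1^*+\theta$ changes $x_n$ by $\theta\xi_1(Y_{n+1})$. A dyadic question about coordinate 2 lowers $x_n$ by an amount in $[C_1,2b]$.

Fix $l\ge1$ and let $k=l+\lceil2b\alpha^{-l}/C_1\rceil$. Suppose for now that $x_{N-k}\in[0,2b]$ and that all tilts of size at most $M=|t_1^*|+2b\alpha^{-l}/\xi_-$ are available in the last $k$ steps.

In the first $l$ of these steps, query coordinate 1 with $\theta=x_n/\xi_-$. Each such question sends $x_n$ to $x_n/\alpha$ with probability $\alpha$, and to $0$ otherwise. In the remaining steps, ask a dyadic question about coordinate 2 if $x_n>0$, and query coordinate 1 with $\theta=0$ otherwise. By the choice of $k$ we end with $|x_N|\le2b$, and $x_N=0$ with probability at least $1-\alpha^l$. The conditional mean of $|Q_N|$ is thus at most $2b\alpha^l$.

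To arrange the two suppositions, begin the game with $k$ blocks of $r$ dyadic questions about coordinate 1. Then steer toward $z=kC_1-b$ until time $N-k$.

Let $K$ be the sum of the terms $i_1(Z_n,Y_{n+1})$ over one block, minus its posterior mean. Under the posterior, $K$ is independent of the unobserved variables outside its block, and its law does not change until a question uses it. For $|\omega|\le1$, the rule
$$P(Z=1\mid K)=u_1+u_1(1-u_1)\,\omega\,\big(1\{K>0\}-P(K>0)\big)$$
defines an optimal question of tilt $\omega E|K|/2$, where probabilities and means are posterior ones. It is realized by cutting intervals of coordinate 1, as in Lemma 1. Assign one block to each of the last $k$ steps. The required tilts are then available if every block has $E|K|\ge2M$.

Channel 1 is binary and not noiseless, so $V_1>\sigma_1^2$. In the notation of the proof of Theorem 3, $E|K|\ge\sqrt{2w_r/\pi}-\varepsilon_r$. By (10) and (11), this tends to infinity in probability as $r\to\infty$.

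If some block has $E|K|<2M$, or if $|Q_{N-k}-z|>b$, finish with dyadic questions. In that case
$$|Q_N|\le|z|+(k+1)b+(|Q_{N-k}-z|-b)^+.$$
For fixed $r$, the last term is uniformly bounded and vanishes with probability tending to $1$ as $N\to\infty$. Therefore
$$\limsup_N\mathcal E_N\le2b\alpha^l+\big(|z|+(k+1)b\big)\,P(\text{some block has }E|K|<2M).$$
Let $r\to\infty$ and then $l\to\infty$.

*No binary channel.* Now $v_1,v_2>0$. Suppose the last question concerns coordinate $j$ and has posterior probability $a\in(0,1)$. Define $D^a$, $\xi^a$ and the regression residual $\eta^a$ as in Sec. 3, but for a Bernoulli$(a)$ input. The derivation of the first equality in (4) applies to any $a$. So, given $\mathcal F_{N-1}$, the variable $Q_N$ equals $\pm D^a(Y_N)$ plus an affine function of $\xi^a(Y_N)$. It follows that
$$\big|E[Q_N\,\eta^a(Y_N)\mid\mathcal F_{N-1}]\big|=E[\eta^a(Y_N)^2\mid\mathcal F_{N-1}].$$
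For $a$ in some neighborhood of $u_j$, the functions $\eta^a$ are uniformly bounded and the right side is at least $v_j/2$, by dominated convergence. There, $E[|Q_N|\mid\mathcal F_{N-1}]$ is bounded below by a positive constant. For all other $a\in[0,1]$, so is $C_j-\varphi_j(a)$. Hence (15) has a positive lower bound that does not depend on the policy or on $N$. ∎

Under the randomized policy proposed in [7, Sec. 5], $Q_n$ is a random walk with bounded, centered, nondegenerate steps. By (15), that policy exceeds the optimal value by an amount of order $\sqrt N$.

## 7. Conclusion

Bayes optimality fixes the mean of the entropy loss and the normal limit of $\log p_N(X^*)$. A policy remains free to decide how much the answers reveal about the latter variable. They always reveal a component of variance $v$ per question. Bisection reveals essentially all of the variable, the hedged policy reveals essentially that component alone, and Theorem 4 shows that every intermediate choice can be realized.

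Some questions remain open. The policies in Theorem 4 use the horizon, and we have not determined which non-normal limits a single policy can produce along all $N$. We have also not identified the limiting behavior of $\mathcal E_N$ when neither channel is binary. Finally, the hedged policy, like the dyadic policy, may use exponentially many intervals in a question. It would be useful to know how small the variance can be when this number is restricted.
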